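# When uniqueness implies well-posedness for an infinite system of generalized quasi-variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite systems of inclusions $p_i\in T_i(x)+M_i(x)(x_i-q_i)$ in the supremum metric. Each unknown is finite-dimensional, $T_i$ is upper semicontinuous with compact convex values, and $M_i(x)$ is maximal monotone with continuous resolvent. The index set is a countable group, and the data are generated by its action on a compact parameter space. For finitely approximable actions we prove an invariance of domain theorem. It shows that uniqueness of bounded solutions, for all parameters and right-hand sides, makes every solvable problem Hadamard well-posed on all large balls, and in particular makes all nearby problems solvable. This covers homogeneous systems on sofic groups and quasi-periodic systems on $\mathbb Z^d$. On $\mathbb Z$ the implication holds exactly for the chain recurrent actions. It holds for all minimal actions of a group exactly when the group is amenable. If $T_i$ and the resolvents are single-valued, Lipschitz and of finite range, then a Lipschitz uniqueness estimate implies existence on every countable group, provided that the action has an invariant probability measure of full support. For minimal actions this proviso is necessary.

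**MSC:** 49K40; 49J40; 47H04; 37B15

**Keywords:** system of generalized quasi-variational inclusion problems; Hadamard well-posedness; invariance of domain; Borsuk-Ulam theorem; sofic group

## 1 Introduction

A problem is well-posed in the classical sense of Hadamard if its solution exists, is unique and depends continuously on the data. Tykhonov [1] and Levitin and Polyak [2] adapted this idea to optimization by requiring approximate solutions to converge. A recurring aim since then has been to derive well-posedness from weaker properties, usually from existence and uniqueness; see, for example, [3].

For finitely many unknowns, even existence is largely redundant. By Brouwer's invariance of domain theorem, if a continuous system of $n$ equations in $n$ unknowns never has two solutions, then it stays solvable when its right-hand side is perturbed. This principle underlies Kummer's inverse function theorem [4] and a part of the stability theory of variational inequalities [5]. The opposite passage, from Lipschitz stable existence to uniqueness, was obtained in finite dimensions by Dontchev and Rockafellar [6] for polyhedra and by Ma and Sun [7] for $C^2$-cone reducible sets.

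Systems of generalized quasi-variational inclusion problems were introduced by Lin [8]. Li, Agarwal, Cho and Huang [9] studied their well-posedness for an arbitrary index set, using the supremum metric. They characterized Levitin-Polyak (for short, LP) well-posedness by two conditions: the approximate solution sets are nonempty, and their diameters tend to zero. Neither this property nor their version of Hadamard well-posedness requires the perturbed problems to have solutions. For infinite systems this is a real difficulty. Consider
$$x_i=p_i\quad(i\le0),\qquad x_{i-1}=p_i\quad(i\ge1).$$
The solution is unique and depends isometrically on $p$, but it exists only if $p_0=p_1$. The usual infinite-dimensional forms of invariance of domain [10] rest on compactness or monotonicity. A coupling that is repeated at every index is in general neither compact nor monotone.

It is thus natural to ask for which infinite systems uniqueness implies existence and stability. The closest earlier answers concern linear or finite-state systems. For linear dynamics over a chain recurrent base, the absence of nonzero bounded solutions implies hyperbolicity, by the work of Sacker and Sell [11] and Selgrade [12]. Injective convolution operators on $\ell^\infty$ are surjective, as shown by Elek [13] for sofic groups and by Choi [14] for all groups. Injective cellular automata with finitely many states are surjective on sofic groups, by Gromov [15] and Weiss [16]. A group on which the last statement fails has recently been announced in [17].

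In this paper we treat nonlinear and set-valued systems, indexed by a countable group $I$ and generated by an action of $I$ on a compact parameter space $P$. Uniqueness is always assumed for all parameters in $P$.

- For finitely approximable actions, uniqueness for all right-hand sides implies Hadamard well-posedness at every solution interior to the region of uniqueness (Theorem 4.1). The coupling need not be smooth, monotone, small or of finite range.
- On $\mathbb Z$ this implication characterizes chain recurrence. Its validity for all minimal actions characterizes amenability (Theorem 5.1).
- For Lipschitz data of finite range with a Lipschitz uniqueness estimate, an invariant measure of full support suffices (Theorem 4.2). This includes homogeneous systems on every countable group, in contrast with [17].

We do not settle the case of merely continuous homogeneous data on non-sofic groups.

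Section 2 states the problem and the definitions. Section 3 proves two invariance of domain theorems. Section 4 applies them to well-posedness, and Section 5 examines the sharpness of the assumptions on the action.

## 2 Preliminaries

Let $I$ be a countable group with unit $e$. Let $(P,d_0)$ be a nonempty compact metric space on which $I$ acts from the right by homeomorphisms $\theta\mapsto\theta i$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. Put
$$X_n=\ell^\infty(I,\mathbb R^n),\qquad \|x\|=\sup_{i\in I}|x_i|,\qquad x[i]=(x_{is})_{s\in I}.$$
Thus $x[i]$ is the profile $x$ seen from $i$, and $x[i][j]=x[ij]$. We identify $X_k\times X_k$ with $X_{2k}$.

Enumerate $I=\{s_1,s_2,\dots\}$ and set $d(x,x')=\sum_j2^{-j}|x_{s_j}-x'_{s_j}|$. For compact $Q\subset\mathbb R^n$, the space $(Q^I,d)$ is compact and carries the topology of pointwise convergence. On $P\times Q^I$ we use the maximum of $d_0$ and $d$. Continuity and upper semicontinuity (for short, u.s.c.) of data refer to this metric. Open sets, interior points and closed balls $\mathbb B(x,r)$ in $X_n$ refer to the norm.

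The data are assumed to satisfy the following conditions for every compact $K_0\subset\mathbb R^k$.

(H1) $T:P\times X_k\to2^{\mathbb R^k}$ has nonempty compact convex values and is u.s.c. on $P\times K_0^I$.

(H2) $M(\theta,x)$ is a maximal monotone operator on $\mathbb R^k$, and its resolvent $R(\theta,x,z)=(\mathrm{Id}+M(\theta,x))^{-1}z$ is continuous on $P\times K_0^I\times\mathbb R^k$.

For $\theta\in P$ and $p,q\in X_k$, we consider the following *system of generalized quasi-variational inclusion problems* (for short, SQVIP): find $x\in X_k$ such that
$$p_i\in T(\theta i,x[i])+M(\theta i,x[i])(x_i-q_i)\quad\text{for all }i\in I.$$
This is the problem of [9] with $A_i\equiv\mathbb R^k$, $T_i(x)=T(\theta i,x[i])$ and $G_i(x,y,z_i)=y_i+M(\theta i,x[i])(x_i-q_i)-p_i$. The following cases are included.

(I) Let $M(\theta,x)$ be the normal cone operator of a nonempty closed convex set $A(\theta,x)$ that varies continuously. Write $A_i(x)=A(\theta i,x[i])$. For $p=q=0$ we obtain a system of generalized quasi-variational inequalities: $x_i\in A_i(x)$, and some $y_i\in T_i(x)$ satisfies $\langle y_i,z-x_i\rangle\ge0$ for all $z\in A_i(x)$.

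(II) If $P$ is a point, then all indices obey the same rule. We call such a system *homogeneous*.

(III) If index $i$ has a type $\theta_i$ in a compact metric space $\Theta$, then $P$ can be any closed subset of $\Theta^I$ that is invariant under the shift $\theta i=(\theta_{is})_{s\in I}$. Examples are the orbit closure of one profile of types and the support of a stationary random profile.

**Definition 2.1** Fix $(\theta,p,q)$ and $K=K_0^I$ with $K_0$ compact. A *perturbing sequence* consists of right-hand sides $(p^l,q^l)\to(p,q)$ in norm and of data $T_i^l$, $M_i^l$ ($i\in I$, $l\in\mathbb N$). These data satisfy (H1) and (H2) without a parameter, have resolvents $R_i^l$, and obey the following conditions.

(1) There are $\epsilon_l\to0$ such that, for all $i\in I$, $x\in K$ and $y\in T_i^l(x)$, some $x'\in K$ and $y'\in T(\theta i,x')$ satisfy $d(x,x')\le\epsilon_l$ and $|y-y'|\le\epsilon_l$.

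(2) $R_i^l(x,z)-R(\theta i,x,z)\to0$ uniformly for $i\in I$, $x\in K$ and $z$ in bounded sets.

Let $S_l$ be the set of $x\in K$ with $p_i^l\in T_i^l(x[i])+M_i^l(x[i])(x_i-q_i^l)$ for all $i$. We say that (SQVIP) is *Hadamard well-posed in $K$* if it has exactly one solution $\bar x\in K$ and, for every perturbing sequence,
$$S_l\ne\emptyset\ \text{ for all large }l,\qquad \sup_{x\in S_l}\|x-\bar x\|\to0 .$$

The perturbations may differ from index to index. Condition (2) is a uniform form of graph convergence of maximal monotone operators [18, Chapter 12]. The set $K$ only localizes the problem, since the constraints are carried by $M$.

**Remark 2.1** In case (I) with $p=q=0$, this property implies the convergence of LP approximating sequences in $K$. Indeed, suppose that $x_i$ is within $\epsilon$ of $A_i(x)$, that $y_i\in T_i(x)$, and that $\langle y_i,z-x_i\rangle\ge-\epsilon$ on $A_i(x)$. Let $x_i-\rho_i$ be the projection of $x_i-y_i$ onto $A_i(x)$. Then $x$ solves (SQVIP) with $p=q=\rho$. The projection inequality gives $|\rho_i|^2\le\epsilon(1+|\rho_i|+|y_i|)$, so $\|\rho\|\to0$ as $\epsilon\to0$.

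The next notion is modelled on the approximations used in sofic entropy theory [19].

**Definition 2.2** A *model* consists of a finite set $V$, permutations $v\mapsto vs$ of $V$ ($s\in I$) with $ve=v$, and points $\theta_v\in P$ ($v\in V$). Given a finite set $E\subset I$ and $\epsilon>0$, a point $v$ is *$(E,\epsilon)$-good* if

(1) $(vs)t=v(st)$ for all $s,t\in E$, and $s\mapsto vs$ is injective on $E$;

(2) $d_0(\theta_{vs},\theta_vs)<\epsilon$ for all $s\in E$.

The other points are *bad*. The action is *finitely approximable* if, for all $\theta\in P$, $E$, $\epsilon$ and $N\in\mathbb N$, there is a model with
$$\#\{v\text{ good}:d_0(\theta_v,\theta)<\epsilon\}>N\,\#\{v\text{ bad}\}.$$

**Definition 2.3** The group $I$ is *sofic* if, for every finite $E$ and $\beta>0$, a nonempty finite set $V$ and permutations as above can be chosen so that (1) holds for all but $\beta|V|$ points. It is *amenable* if, for every such $E$ and $\beta$, some nonempty finite $V\subset I$ satisfies $vE\subset V$ for all but $\beta|V|$ of its points.

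An action is *minimal* if every orbit is dense. For an action of $\mathbb Z$ with generator $\sigma$, a *$\beta$-chain* is a sequence $\theta_0,\dots,\theta_m$, $m\ge1$, with $d_0(\theta_{v+1},\sigma\theta_v)<\beta$. The action is *chain recurrent* if every point is joined to itself by a $\beta$-chain for every $\beta>0$.

Amenable groups, such as $\mathbb Z^d$, and free groups are sofic [19].

**Proposition 2.1** *The action is finitely approximable in each of the following cases:*

(i) *$I$ is sofic, and $P$ is a point or a full shift $\Theta^I$;*

(ii) *$I$ is amenable, and $P$ has an invariant Borel probability measure of full support;*

(iii) *$I=\mathbb Z$, and the action is chain recurrent.*

*Proof* Fix $\theta$, $E$, $\epsilon$ and $N$.

(i) A point is a full shift with one symbol. Choose a finite $E_1\subset I$ and $\epsilon_1>0$ such that two profiles which are $\epsilon_1$-close on $E_1$ have distance less than $\epsilon$. Take $V$ as in Definition 2.3 for $E\cup E_1$ and $\beta$. Let $\zeta_v$ ($v\in V$) be independent, with a fixed law of full support on $\Theta$, and put $\theta_v=(\zeta_{vs})_{s\in I}$.

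Each nonexceptional $v$ is good. It satisfies $d_0(\theta_v,\theta)<\epsilon$ with probability at least some $\alpha>0$ that does not depend on $\beta$. Hence some realization has at least $\alpha(1-\beta)|V|$ such points. This exceeds $N\beta|V|$ for small $\beta$.

(ii) Take $V\subset I$ as in Definition 2.3 for $E\cup E^2$ and $\beta$. Extend each partially defined right translation of $V$ to a permutation. Put $\theta_v=\omega v$, where $\omega$ is distributed according to the invariant measure. Now argue as in (i), with $\alpha$ the measure of the open $\epsilon$-ball about $\theta$.

(iii) Take a $\beta$-chain of length $m$ from $\theta$ to itself, and let $V=\mathbb Z/m\mathbb Z$. By repeating the chain we can make $m$ large. The powers of $\sigma$ are uniformly continuous, so no point is bad when $\beta$ is small and $m$ is large. □

Case (ii) includes every minimal action of an amenable group, and so periodic and quasi-periodic systems on $\mathbb Z^d$.

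## 3 The invariance of domain for infinite systems

In this section $Q\subset\mathbb R^n$ is compact, and $\gamma:P\times Q^I\to2^{\mathbb R^n}$ is u.s.c. with nonempty compact convex values. Define
$$G(\theta,x)=\prod_{i\in I}\gamma(\theta i,x[i]),\qquad
\gamma_\eta(\xi)=\operatorname{conv}\Bigl(\bigcup_{\operatorname{dist}(\xi',\xi)\le\eta}\gamma(\xi')\Bigr)+\eta\mathbb B .$$
We use two standard facts.

(F1) If $\xi_l\to\xi$, $\eta_l\to0$ and $y_l\in\gamma_{\eta_l}(\xi_l)$, then $\{y_l\}$ is bounded and its cluster points lie in $\gamma(\xi)$. This follows from upper semicontinuity and the convexity of $\gamma(\xi)$.

(F2) For $\eta>0$, the mapping $\gamma_\eta$ has a continuous selection. To obtain one, cover the domain by finitely many open $\eta$-balls and combine values of $\gamma$ at their centers by a partition of unity.

Our main tool turns an estimate on differences of solutions into an existence statement with the same constants.

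**Theorem 3.1** *Let the action be finitely approximable. Let $\delta>0$, and let $C=-C\subset\mathbb R^n$ be compact and convex with nonempty interior. Assume that, for all $\theta\in P$ and $x,x'\in Q^I$,*
$$y\in G(\theta,x),\quad y'\in G(\theta,x'),\quad\|y-y'\|\le\delta\quad\Longrightarrow\quad x_e-x'_e\in\operatorname{int}C.\tag{1}$$
*Then there is $\eta>0$ with the following property. Let $\theta\in P$, $a+C^I\subset Q^I$, $b\in G(\theta,a)$ and $\|c\|\le\delta$. For each $i\in I$, let $\gamma_i':Q^I\to2^{\mathbb R^n}$ be u.s.c. with nonempty compact convex values, and suppose that $\gamma'_i(x)\subset\gamma_\eta(\theta i,x)$ for all $x\in Q^I$. Then some $x\in a+C^I$ satisfies*
$$b_i+c_i\in\gamma_i'(x[i])\quad\text{for all }i\in I.$$
*In particular, $\mathbb B(b,\delta)\subset G(\theta,a+C^I)$.*

*Proof* For a model $V$, $u\in Q^V$ and $v\in V$, write $u[v]=(u_{vs})_{s\in I}\in Q^I$.

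*Step 1: the estimate in models.* We claim that there are $\eta>0$ and a finite set $E_0\ni e$ such that the following holds in every model. Suppose that $u,u'\in Q^V$ and
$$y_w\in\gamma_{3\eta}(\theta_w,u[w]),\quad y'_w\in\gamma_{3\eta}(\theta_w,u'[w]),\quad|y_w-y'_w|\le\delta\quad\text{for all }w\in V.\tag{2}$$
Then $u_v-u'_v\in\operatorname{int}C$ at every $(E_0,\eta)$-good point $v$.

If not, take counterexamples with $E_0$ increasing to $I$ and $\eta\to0$. Along a subsequence,
$$\theta_v\to\omega,\qquad u[v]\to x,\qquad u'[v]\to x',\qquad y_{vs}\to\bar y_s,\qquad y'_{vs}\to\bar y'_s\quad(s\in I).$$
Since $v$ is good, we also have $\theta_{vs}\to\omega s$, $u[vs]\to x[s]$ and $u'[vs]\to x'[s]$. By (F1), $\bar y\in G(\omega,x)$ and $\bar y'\in G(\omega,x')$. Moreover $\|\bar y-\bar y'\|\le\delta$ and $x_e-x'_e\notin\operatorname{int}C$. This contradicts (1).

*Step 2: selections.* Fix this $\eta$, and let $\theta,a,b,c,\gamma'_i$ be as in the statement. It suffices to solve
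$$f'_i(x[i])=b_i+c_i\quad(i\in I),\qquad x\in a+C^I,\tag{3}$$
for arbitrary continuous mappings $f_i'$ with $f'_i(x)\in\gamma_{2\eta}(\theta i,x)$. Indeed, for $0<\eta'\le\eta$ we may take for $f'_i$ a continuous selection of $(\gamma'_i)_{\eta'}$. By (F1), any pointwise cluster point of the corresponding solutions, as $\eta'\to0$, is as required.

Let $f$ be a continuous selection of $\gamma_\eta$. Put $\lambda_i(x)=\max\{0,1-d(x,a[i])/\eta\}$ and
$$f_i(x)=(1-\lambda_i(x))f(\theta i,x)+\lambda_i(x)b_i .$$
Then $f_i$ is continuous, $f_i(x)\in\gamma_\eta(\theta i,x)$ and $f_i(a[i])=b_i$.

*Step 3: many copies of a finite part of the problem.* Let $E\supset E_0$ be finite. Choose $0<\epsilon\le\eta/2$ such that $d_0(\omega,\theta)<\epsilon$ implies $d_0(\omega s,\theta s)<\eta/2$ for all $s\in E$. Take a model as in Definition 2.2 with $N=n|E|^2$, and let $V_b$ be its set of bad points.

Among the good points with $d_0(\theta_v,\theta)<\epsilon$, choose a maximal family $v_1,\dots,v_m$ for which the sets $v_jE$ are disjoint. Each $v_jE$ meets $vE$ for at most $|E|^2$ points $v$. Hence
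$$m>n|V_b|.\tag{4}$$
Also $d_0(\theta_{v_js},\theta s)<\eta$ for all $s\in E$.

For $t\in[-1,1]^m$ and $u\in Q^V$ we make the following definitions. At a point $v=v_js$ with $s\in E$, put
$$\hat a_v=a_s,\qquad\hat c_v=c_s,\qquad\tau_v=t_j,\qquad F(u,t)_v=\frac{1+t_j}2f'_s(u[v])+\frac{1-t_j}2f_s(u[v]).$$
At every other point, put $\hat a_v=a_e$, $\hat c_v=0$, $\tau_v=0$ and $F(u,t)_v=f(\theta_v,u[v])$. In both cases
$$F(u,t)_v\in\gamma_{3\eta}(\theta_v,u[v]).\tag{5}$$

*Step 4: an odd mapping.* For $(h,t)\in C^V\times[-1,1]^m$ set, with coordinatewise products,
$$u=\hat a+\frac{1+\tau}2h,\qquad u'=\hat a-\frac{1-\tau}2h .$$
Then $u,u'\in Q^V$ and $u-u'=h$. Replacing $(h,t)$ by $(-h,-t)$ interchanges $u$ and $u'$. Therefore
$$\Psi(h,t)=\bigl(F(u,t)-F(u',-t)-\tau\hat c,\ h|_{V_b}\bigr)$$
is continuous and odd. Its domain is a symmetric convex body of dimension $n|V|+m$, and its values lie in a space of dimension $n|V|+n|V_b|$. By (4) and the Borsuk-Ulam theorem, $\Psi$ vanishes at some boundary point $(h,t)$ of its domain.

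At this point, (5) shows that (2) holds with $y=F(u,t)$ and $y'=F(u',-t)$. By Step 1, $h_v\in\operatorname{int}C$ at all good points. At bad points $h_v=0$. So $h$ is interior to $C^V$, and consequently $|t_j|=1$ for some $j$. By oddness we may assume that $t_j=1$. Writing $v=v_j$, we obtain, for all $s\in E$,
$$u_{vs}\in a_s+C,\qquad u'_{vs}=a_s,\qquad f'_s(u[vs])=f_s(u'[vs])+c_s.\tag{6}$$

*Step 5: the limit.* Let $E$ increase to $I$, and pass to a subsequence along which $u[v]\to x$ pointwise. Then $x\in a+C^I$. Since $v$ is good, $u[vs]\to x[s]$ and $u'[vs]\to a[s]$ for each $s\in I$. Thus (6) gives $f'_s(x[s])=f_s(a[s])+c_s=b_s+c_s$, which is (3). □

**Remark 3.1** The passage from an odd difference to a one-sided difference is the classical homotopy that derives invariance of domain from Borsuk's theorem [10]. Counting copies of a pattern against bad points is the method of Gromov [15] and Weiss [16]. The new step is to make the homotopy parameter an unknown, with one parameter for each copy. These unknowns compensate for the extra equations at the bad points.

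**Corollary 3.1** *Let the action be finitely approximable, and suppose that $G(\theta,x)\cap G(\theta,x')=\emptyset$ for all $\theta\in P$ and $x\ne x'$. Then $G(\theta,O)$ is open for every $\theta$ and every open set $O\subset X_n$ contained in $Q^I$.*

*Proof* For each $r>0$, condition (1) holds with $C=r\mathbb B$ and some $\delta>0$. Otherwise a pointwise limit of counterexamples, as $\delta\to0$, would contradict the hypothesis. Now apply Theorem 3.1. □

Next we consider Lipschitz systems, for which no finite models are needed. Let $W=W^{-1}\subset I$ be a finite set containing $e$.

**Lemma 3.1** *Let $\Phi:X_n\to X_n$, where $\Phi(h)_i$ depends only on $h|_{iW}$. Suppose that, for $i$ outside a finite set $D$, these components are linear with uniformly bounded coefficients. If $\|\Phi(h)-\Phi(h')\|\ge c\|h-h'\|$ for all finitely supported $h,h'$, then the same inequality holds for all $h,h'\in X_n$.*

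*Proof* Join $i$ to $iw$ for $w\in W$. Given $j\in I$ and $L>0$, put $\chi_i=\max\{0,1-\operatorname{dist}(i,DW\cup\{j\})/L\}$, using the distance in this graph. Then $\chi$ has finite support, and $\|\Phi(\chi h)-\chi\Phi(h)\|\le L_0\|h\|/L$ with $L_0$ independent of $h$ and $L$. Hence
$$c|h_j-h'_j|\le\|\Phi(h)-\Phi(h')\|+L_0(\|h\|+\|h'\|)/L .$$
Let $L\to\infty$. □

**Theorem 3.2** *Let $I$ be any countable group, and let $P$ have an invariant Borel probability measure $\mu$ of full support. Assume that*

(i) *$\gamma$ is single-valued, depends on $x$ only through $x|_W$, and is Lipschitz in $x$ uniformly in $\theta$;*

(ii) *for some $c>0$, $\|G(\theta,x)-G(\theta,x')\|\ge c\|x-x'\|$ for all $\theta\in P$ and $x,x'\in Q^I$.*

*Then, for all $\theta\in P$ and all balls $\mathbb B(x^0,r)\subset Q^I$ with $r>0$,*
$$\mathbb B\bigl(G(\theta,x^0),cr\bigr)\subset G\bigl(\theta,\mathbb B(x^0,r)\bigr).\tag{7}$$

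*Proof* *Step 1: an invertible Jacobian.* Let $\theta$ have law $\mu$. Independently, let $a_i$ ($i\in I$) be independent and uniform on an open ball contained in $Q$. By the theorems of Rademacher and Fubini, almost surely every component of $G(\theta,\cdot)$ is differentiable at $a$. Let $A=A(\theta,a)$ be the Jacobian matrix. Its $n\times n$ blocks $A_{ij}$ are uniformly bounded and vanish unless $j\in iW$, so $A$ and $A^\top$ are bounded on $\ell^1$, $\ell^2$ and $X_n$.

By (ii), $\|Ah\|\ge c\|h\|$ for finitely supported $h$. By Lemma 3.1 this holds on $X_n$. In particular, $A$ is injective on $\ell^2$.

We now use a random version of the trace argument behind Kaplansky's finiteness theorem, on which [14] also relies. Let $U$ be the isometry in the polar decomposition of $A$ on $\ell^2$. It is the strong limit of $A(A^\top A+1/l)^{-1/2}$. Hence it is measurable and, like $A$, satisfies $U(\theta,a)_{gi,gj}=U(\theta g,a[g])_{ij}$. Since $(\theta g,a[g])$ has the same law as $(\theta,a)$,
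$$\mathbb E\operatorname{tr}(UU^\top)_{ee}=\sum_{g}\mathbb E\|U_{e,g}\|_{HS}^2=\sum_g\mathbb E\|U_{g^{-1},e}\|_{HS}^2=\mathbb E\operatorname{tr}(U^\top U)_{ee}=n,$$
where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. Thus, almost surely, the orthogonal projection $\mathrm{Id}-UU^\top$ has zero diagonal and therefore vanishes.

It follows that $A^\top$ is injective on $\ell^2$, and hence on $\ell^1$. It also maps $\ell^1$ onto $\ell^1$, because its adjoint $A$ is bounded below on $X_n$. So $A$ is almost surely invertible on $X_n$.

In Steps 2 and 3, fix such a pair $(\theta,a)$ and a finite set $E\subset I$. Write $F=G(\theta,\cdot)$, $F_E=(F_i)_{i\in E}$, $J=EW$ and $D=JW$.

*Step 2: directions at an arbitrary point.* Let $x\in(\operatorname{int}Q)^I$ and $v\in(\mathbb R^n)^E$. We claim that there are $h$ supported in $J$ and $\lambda_l\downarrow0$ with
$$\|h\|\le\|v\|/c,\qquad F_E(x+\lambda_lh)=F_E(x)+\lambda_lv+o(\lambda_l).\tag{8}$$

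Let $y$ agree with $x$ on $J$ and with $a$ elsewhere. Consider the quotients $\lambda^{-1}(F_i(y+\lambda h)-F_i(y))$ as functions of $h|_{iW}$. For $i\notin D$ they converge to $(Ah)_i$ as $\lambda\downarrow0$. For the finitely many $i\in D$, they converge locally uniformly along some sequence $\lambda_l\downarrow0$, by the Arzelà-Ascoli theorem.

The limits define a Lipschitz mapping $\Phi:X_n\to X_n$ with $\Phi(0)=0$. For finitely supported $h,h'$, only finitely many components are involved, so (ii) gives $\|\Phi(h)-\Phi(h')\|\ge c\|h-h'\|$. By Lemma 3.1 this inequality holds on $X_n$.

The mapping $\Phi\circ A^{-1}$ sends the finite-dimensional space of profiles supported in $D$ into itself, and it is bi-Lipschitz. Its range is closed, and it is open by Brouwer's theorem. So it is onto. Extending $v$ by zero, we find $h$ with $\Phi(h)=v$, and then $\|h\|\le\|v\|/c$. Since $F_E$ depends only on the coordinates in $J$, the truncation of $h$ to $J$ satisfies (8).

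*Step 3: descent.* Let $0<c'<c$ and $\|b-F(x^0)\|<c'r$. Minimize
$$\|F_E(x)-b|_E\|+c'\|x-x^0\|$$
over the compact set of those $x\in\mathbb B(x^0,r)$ that agree with $x^0$ outside $J$. Comparison with $x^0$ shows that a minimizer $x$ satisfies $\|x-x^0\|<r$.

Suppose that $v=b|_E-F_E(x)\ne0$. By (8), passing to $x+\lambda_lh$ changes the objective by at most $-\lambda_l(1-c'/c)\|v\|+o(\lambda_l)$. This is negative for large $l$, a contradiction. Hence $F_E(x)=b|_E$.

The set $F(\mathbb B(x^0,r))$ is compact for pointwise convergence. Letting $E$ increase to $I$, we see that it contains $b$. It therefore contains the whole closed ball in (7).

*Step 4: all parameters.* We have proved (7) for $\mu$-almost every $\theta$, and so on a dense subset of $P$. Let $\theta^l\to\theta$ with $\theta^l$ in this subset, and let $\|v\|\le cr$. Choose $x^l\in\mathbb B(x^0,r)$ with $G(\theta^l,x^l)=G(\theta^l,x^0)+v$. A pointwise cluster point $x$ satisfies $G(\theta,x)=G(\theta,x^0)+v$. □

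## 4 The Hadamard well-posedness for (SQVIP)

We first rewrite (SQVIP) by a variant of Robinson's normal map [5]. For $w=(x,z)\in X_{2k}$, put
$$\gamma(\theta,w)=\bigl\{\bigl(y+z_e-R(\theta,x,z_e),\ x_e-R(\theta,x,z_e)\bigr):y\in T(\theta,x)\bigr\},\tag{9}$$
and define $G$ as in Section 3. By the definition of the resolvent, $(p,q)\in G(\theta,w)$ holds exactly when there are $y_i\in T(\theta i,x[i])$ with
$$p_i-y_i\in M(\theta i,x[i])(x_i-q_i)\quad(i\in I),\qquad z=x-q+p-y.\tag{10}$$
Thus $x$ solves (SQVIP) if and only if $(p,q)\in G(\theta,(x,z))$ for some $z\in X_k$.

**Theorem 4.1** *Let $K=K_0^I$ with $K_0\subset\mathbb R^k$ compact. Assume that*

(i) *the action is finitely approximable, and* (H1), (H2) *hold;*

(ii) *for all $\theta\in P$ and $p,q\in X_k$,* (SQVIP) *has at most one solution in $K$.*

*Then* (SQVIP) *is Hadamard well-posed in $K$ for every $(\theta,p,q)$ for which it has a solution in the interior of $K$.*

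*Proof* Write $\pi=(p,q)$, and let $\bar x$ be the solution, with $\mathbb B(\bar x,r)\subset K$. Choose $\bar w=(\bar x,\bar z)$ with $\pi\in G(\theta,\bar w)$. Let $L_0$ bound the values of $T$ on $P\times K$, and set
$$L_1=\max_{x\in K}\|x\|+\|p\|+\|q\|+L_0,\qquad L_2=r+2L_0+3,$$
$$C=r\mathbb B\times L_2\mathbb B,\qquad Q=K_0\times(L_1+L_2)\mathbb B .$$
By (10), $\|\bar z\|\le L_1$. Hence $\bar w+C^I\subset Q^I$.

We check (1) for the mapping (9). There is $\delta\in(0,1]$ such that $|x_e-x'_e|<r$ whenever $\omega\in P$, the points $w=(x,z)$ and $w'=(x',z')$ lie in $Q^I$, and $G(\omega,w)$, $G(\omega,w')$ contain points at distance at most $\delta$. Otherwise a pointwise limit of counterexamples would give two solutions in $K$ of one problem, contrary to (ii). For such $w$ and $w'$, (10) gives $|z_e-z'_e|\le r+2\delta+2L_0<L_2$. So (1) holds.

Now take a perturbing sequence, and put $\pi^l=(p^l,q^l)$. Define $\gamma_i^l$ by (9), with $T_i^l$ and $R_i^l$ in place of $T$ and $R$. By Definition 2.1 and the uniform continuity of $R$ on compact sets, there are $\eta_l\to0$ such that
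$$\gamma_i^l(w)\subset\gamma_{\eta_l}(\theta i,w)\quad\text{for all }i\in I,\ w\in Q^I\text{ and all large }l.\tag{11}$$
Theorem 3.1, with $a=\bar w$, $b=\pi$ and $c=\pi^l-\pi$, shows that $S_l\ne\emptyset$ for all large $l$.

It remains to prove convergence. Suppose that, along a subsequence, there are $x^l\in S_l$ and $i_l\in I$ with $|x^l_{i_l}-\bar x_{i_l}|\ge\beta>0$. Let $w^l=(x^l,z^l)$ be given by the analogue of (10). For large $l$ we have $\|z^l\|\le L_1+3$, so $w^l\in Q^I$. Pass to a further subsequence such that $\theta i_l\to\omega$ and, pointwise,
$$w^l[i_l]\to w,\qquad\bar w[i_l]\to w',\qquad\pi[i_l]\to\pi' .$$
By (11) and (F1), $\pi'\in G(\omega,w)\cap G(\omega,w')$. The $x$-components of $w$ and $w'$ differ by at least $\beta$ at $e$. This contradicts (ii). □

**Corollary 4.1** *Let condition* (i) *of Theorem 4.1 hold, and suppose that* (SQVIP) *has at most one solution in $X_k$ for all $(\theta,p,q)$. Then, for each $\theta$, the set of $(p,q)$ for which it is solvable is nonempty and open. If, moreover, the solutions stay bounded when $(p,q)$ stays bounded, then* (SQVIP) *has exactly one solution for every $(p,q)$.*

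*Proof* The set in question is the range of $G(\theta,\cdot)$, so it is nonempty. It is open by Theorem 4.1, applied with a large ball $K$. Suppose that the solutions stay bounded, and let $\pi^l\in G(\theta,w^l)$ converge in norm to $\pi$. By (10), $\{w^l\}$ is bounded, and a pointwise cluster point $w$ satisfies $\pi\in G(\theta,w)$. So the range is also closed, and it equals $X_{2k}$. □

**Remark 4.1** Uniqueness for a single right-hand side is not enough, even together with LP well-posedness. The system $x_i^2=p_i$ at $p=0$ is an example.

**Theorem 4.2** *Let $I$ be any countable group. Assume that*

(i) *$P$ has an invariant Borel probability measure of full support, and* (H1), (H2) *hold;*

(ii) *$T$ is single-valued, and $T$ and $R$ depend on $x$ only through $x|_W$ for a finite set $W$;*

(iii) *$T$ and $R$ are Lipschitz in $x$ on bounded sets of $(x,z)$, uniformly in $\theta$.*

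*For a fixed $\kappa>0$, consider the estimate*
$$\|x-x'\|\le\kappa\|\pi-\pi'\|,\tag{12}$$
*where $x$ and $x'$ solve* (SQVIP) *with the same arbitrary $\theta\in P$ and with right-hand sides $\pi,\pi'\in X_{2k}$.*

(a) *If* (12) *always holds, then* (SQVIP) *has exactly one solution for every $(\theta,p,q)$. It is Hadamard well-posed in every $K=K_0^I$, with $K_0$ compact, whose interior contains this solution.*

(b) *Suppose that $x=0$ is a solution for $\pi=0$ and all $\theta$, and that* (12) *holds whenever $x,x',\pi,\pi'$ have norm at most some $\rho>0$. Then, for all $\theta$ and all sufficiently small $\pi$, there is exactly one solution in $\mathbb B(0,\rho)$, and it is Lipschitz in $\pi$.*

*Proof* We may assume that $e\in W=W^{-1}$. Resolvents are nonexpansive in $z$, so the mapping (9) satisfies condition (i) of Theorem 3.2 for every compact $Q$.

(a) By (10), (12) and (iii), condition (ii) of Theorem 3.2 holds on each $Q^I$, with $c$ depending on $Q$. Hence the range of $G(\theta,\cdot)$ is open. By (12), solutions stay bounded when $\pi$ does, so the range is closed, as in Corollary 4.1. Thus $G_\theta=G(\theta,\cdot)$ is a bijection of $X_{2k}$.

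Fix $\pi$, $K$ and a perturbing sequence, and take $Q$ and $\gamma_i^l$ as in the proof of Theorem 4.1. By (10) and (12), $G_\theta^{-1}$ maps a small closed ball $\mathcal B$ about $\pi$ into $Q^I$. It is continuous there for pointwise convergence, because $G_\theta$ is a continuous injection on the compact set $Q^I$.

Put $G^l(w)=\prod_i\gamma^l_i(w[i])$. By (11) and the uniform continuity of $\gamma$, we have $G^l(w)\subset\mathbb B(G_\theta(w),\beta_l)$ on $Q^I$, where $\beta_l\to0$. So, for large $l$,
$$\xi\mapsto\pi^l+\xi-G^l\bigl(G_\theta^{-1}(\xi)\bigr)$$
maps $\mathcal B$ into itself. For pointwise convergence, $\mathcal B$ is compact and this mapping is u.s.c. with nonempty compact convex values. By the Kakutani-Fan-Glicksberg theorem it has a fixed point, which gives a point of $S_l$. The convergence of $S_l$ follows from the last paragraph of the proof of Theorem 4.1, where finite approximability was not used.

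(b) Subtract $T(\theta,0)$ from $T$ and add it to $M$. This changes neither the problem nor the hypotheses, and it gives $G(\theta,0)=0$. On a sufficiently small ball $Q^I\subset\mathbb B(0,\rho)$ about $0$ we have $\|G\|\le\rho$, so (12) applies. By Theorem 3.2, $G(\theta,Q^I)$ contains a ball about $0$ whose radius does not depend on $\theta$. Uniqueness and Lipschitz dependence follow from (12). □

**Remark 4.2** The conclusion of (b) is the Lipschitz localization property usually called strong regularity [6]. Condition (i) places no restriction on $I$ when the system is homogeneous. In case (I), the conditions on $R$ hold for moving sets $A(\theta,x)=m(\theta,x)+A_0$, provided that $m$ is continuous, of finite range and Lipschitz in $x$ uniformly in $\theta$.

## 5 The sharpness of the assumptions for (SQVIP)

We say that an action has *property* (W) if the conclusion of Theorem 4.1 holds for all $k$, all $K$, and all data satisfying (H1), (H2) and condition (ii) of that theorem. The two examples below are linear and have $M=0$. The first is the familiar obstruction from the theory of dichotomies [11, 12]. The second is a continuous form of a paradoxical decomposition; compare [20].

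**Example 5.1** Let $I=\mathbb Z$, and suppose that no $\beta$-chain joins some point $\theta^*$ to itself. Let $O$ be the set of end points of $\beta$-chains that start at $\theta^*$. Then $O$ is open, $\sigma\overline O\subset O$, $\theta^*\notin O$ and $\sigma\theta^*\in O$. Choose a continuous function $\alpha:P\to[1/2,2]$ that equals $2$ on $\sigma\overline O$ and $1/2$ outside $O$. Consider
$$x_{i+1}-\alpha(\sigma^i\theta)x_i=p_i\quad(i\in\mathbb Z).$$

Along every orbit, the coefficient equals $2$ for all large $i$ or equals $1/2$ for all $i$. So every nonzero solution for $p=0$ is unbounded, and bounded solutions are always unique.

For $\theta=\theta^*$, the coefficient is $1/2$ for $i\le0$ and $2$ for $i\ge2$. If $p_i=0$ for all $i\ne1$, then boundedness forces $x=0$, and hence $p_1=0$. Thus arbitrarily small right-hand sides admit no solution, and (W) fails.

**Example 5.2** Let $I$ be arbitrary, and suppose that $P$ has no invariant Borel probability measure. By the Hahn-Banach theorem, the span of the functions $f(\theta)-f(\theta s)$, with $f\in C(P)$ and $s\in I$, contains a strictly positive function. After scaling and adding constants, we obtain a finite set $W\subset I$, an integer $L$ and continuous functions $f_s:P\to[0,L]$ with
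$$\sum_{s\in W}\bigl(f_s(\theta)-f_s(\theta s)\bigr)\ge2|W|+1\quad(\theta\in P).$$

Let $k=L|W|$, and write $x_i=(x_{i,s,j})$ with $s\in W$ and $1\le j\le L$. Put $\alpha_{s,j}=\min\{1,\max\{0,f_s+1-j\}\}$. Let $u_i\in\mathbb R^{2k}$ have the entries
$$\bigl(1-\alpha_{s,j}(\theta i)\bigr)x_{i,s,j}\qquad\text{and}\qquad\alpha_{s,j}(\theta is)\,x_{is,s,j}.$$
The number of nonzero entries is at most
$$\sum_{s\in W}\bigl(L-f_s(\theta i)+1+f_s(\theta is)+1\bigr)\le k-1 .$$
Let $H$ be a $(k-1)\times2k$ Vandermonde matrix with distinct nodes. Any $k-1$ of its columns are independent, so $|u_i|\le L_0|Hu_i|$ for a constant $L_0$.

Consider the system $(Hu_i,0)=p_i$ in $\mathbb R^k$. Each $x_{i,s,j}$ is the sum of an entry of $u_i$ and an entry of $u_{is^{-1}}$. By linearity, (12) holds for some $\kappa$. However, there is no solution if some $p_i$ has a nonzero last coordinate. So both (W) and the conclusion of Theorem 4.2(a) fail.

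**Theorem 5.1** *For actions on nonempty compact metric spaces, the following statements hold.*

(1) *An action of $\mathbb Z$ has property* (W) *if and only if it is chain recurrent.*

(2) *A countable group is amenable if and only if all its minimal actions have property* (W).

(3) *For a minimal action of a countable group, assertion* (a) *of Theorem 4.2 holds for all data satisfying* (H1), (H2) *and conditions* (ii), (iii) *of that theorem if and only if the action has an invariant Borel probability measure.*

*Proof* Statement (1) follows from Proposition 2.1(iii), Theorem 4.1 and Example 5.1.

An invariant probability measure of a minimal action has full support. So (3) follows from Theorem 4.2 and Example 5.2.

For (2), recall that a countable group is amenable if and only if each of its actions on a nonempty compact metric space has an invariant Borel probability measure [19, 21]. If $I$ is amenable, then Proposition 2.1(ii) and Theorem 4.1 apply to every minimal action. If it is not, take an action without an invariant probability measure and restrict it to a minimal closed invariant subset. By Example 5.2, this restriction does not have property (W). □

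**Remark 5.1** We do not know whether the action of a non-sofic group on a point has property (W). For such groups, Theorem 4.2 gives the implication from uniqueness to existence only under its Lipschitz and finite range assumptions.
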